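\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\atkknn}{\textup{ATK-KNN}}

\title{A Short Proof that Poisoning $k$-Nearest Neighbors is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who can add points to the training set of a $k$-Nearest Neighbor
classifier ($k$NN) can change the labels it gives to chosen targets.
Vartanian, Rosenbaum, and Alfeld proved that doing so optimally is NP-hard under
every $\ell_p$ norm with $1<p<\infty$, already for $k=1$ and one inserted point.
We give a short proof by a direct reduction from feedback arc set.
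The training set is the origin, and each arc $ij$ of a digraph becomes the target
$\e_j-\e_i$. One derivative shows that a single inserted point can win a set of
targets exactly when the corresponding arcs contain no directed cycle.
The reduction uses no gadgets, weights, or numerical parameters, and it is the same
for every $p$. We extend it to all odd $k$, all budgets, and all rules for
breaking ties.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner that collects its data from untrusted sources is exposed to
training-time (poisoning) attacks. For $k$NN the mechanism is plain: a planted
example gets a vote on every query to which it is close enough.
The attacker's difficulty is to place a few examples close to many targets at once.
\citet{vra} formalized this task, and their main theorem states that it is NP-hard.

Their proof encodes independent set by a weighted family of vertex balls and edge
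balls with tuned radii, and then builds a training set that induces those balls.
The simplest earlier proof that we know is due to \citet{ckp}, who treat the
one-point attack on 1NN in the language of elections. It replaces balls by tangent
half-spaces, and imports the hardness of the resulting half-space problem from
\citet{ak}. We keep the idea of tangency, but start from a graph problem that needs
no further encoding. Our contributions are:
\begin{enumerate}
\item We prove the hardness theorem for all $p\in(1,\infty)$ from a single lemma,
whose proof uses only a convex function of one variable and a topological order.
\item We derive the hardness for every odd $k$ and every budget, and show that it
does not depend on how the learner breaks ties in distance.
\end{enumerate}

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:hardness} contains the
whole proof of the main theorem. Section~\ref{sec:relwork} compares it with earlier
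proofs and credits its ingredients, and Section~\ref{sec:conc} concludes.
The extensions are proved in the appendix.

\section{Problem Setup}
\label{sec:setup}

We work in the model of \citet{vra}. Throughout, $p\in(1,\infty)$ is a fixed real
number, $\|\cdot\|$ is the $\ell_p$ norm on $\R^d$, and $\e_1,\dots,\e_d$ is the
standard basis.

\subsection{Learner Model}

A training set $\D$ is a finite multiset of points of $\R^d$, each labeled $y^+$ or
$y^-$. For odd $k$, the $k$NN learner gives a query the majority label among its $k$
nearest training points.

Vartanian et al.\ set ties aside, and their formula for an attack's gain counts an
inserted point only if it is strictly closer than the point it displaces. We adopt
that convention. Theorem~\ref{thm:general} shows that hardness does not rely on it.

\subsection{Threat Model}

The attacker knows $\D$, $k$, and $p$, and has a finite \emph{target pool}
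$\T\subseteq\R^d$ and a \emph{budget} $b\ge1$. An attack adds to $\D$ any $b$ points
of $\R^d$, labeled $y^+$. It \emph{wins} a target if the learner then labels that
target $y^+$. Its \emph{score} is the number of targets it wins.

\subsection{Geometric View}
\label{sec:geoview}

Let $k=b=1$, and let every point of $\D$ be labeled $y^-$. An inserted point $\z$
wins the target $\x$ exactly when $\|\z-\x\|$ is less than the distance from $\x$ to
$\D$. These points $\z$ form an open ball about $\x$, its \emph{influencing region}.
The best score is therefore the largest number of influencing regions with a common
point.

\section{Proof of Hardness}
\label{sec:hardness}

The problem \atkknn\ asks for the maximum score, given $\D$ and $\T$ (with rational
coordinates) and $b$. The dimension $d$ is part of the input.

\begin{theorem}[\citealp{vra}]
\label{thm:hardness}
For every $p\in(1,\infty)$, \atkknn\ is NP-hard, even when $k=b=1$.
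\end{theorem}

We reduce from feedback arc set, one of the NP-complete problems of \citet{karp}:
given a digraph $G=(V,E)$ without loops or parallel arcs and an integer $s$, decide
whether deleting at most $s$ arcs can destroy all directed cycles. Call
$F\subseteq E$ \emph{acyclic} if it contains no directed cycle, and let $\mu(G)$ be
the largest size of an acyclic set. The answer is yes exactly when
$\mu(G)\ge|E|-s$, so computing $\mu(G)$ is NP-hard. (Karp's reduction takes a few
lines, and we recall it in the appendix.)

The idea is that the coordinates of the inserted point rank the vertices, and the
point can win only arcs that go upward in this ranking. Let $V=\{1,\dots,d\}$, write
$ij$ for the arc from $i$ to $j$, and take
\begin{equation}
\label{eqn:instance}
\D=\{(\mathbf 0,y^-)\},\qquad
\T=\{\x_{ij} : ij\in E\},\quad\text{where }\ \x_{ij}=\e_j-\e_i .
\end{equation}
The influencing region of $\x_{ij}$ is
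$B_{ij}=\{\z\in\R^d:\|\z-\x_{ij}\|<\|\x_{ij}\|\}$.

\begin{lemma}
\label{lem:acyclic}
Let $F\subseteq E$. The balls $B_{ij}$ with $ij\in F$ have a common point if and only
if $F$ is acyclic.
\end{lemma}

\begin{proof}
For $\z\in\R^d$ and an arc $ij$, consider the convex function
\begin{equation}
\label{eqn:f}
f_{ij}(t)=\|t\z-\x_{ij}\|^p
=|1+tz_i|^p+|1-tz_j|^p+|t|^p\sum_{\ell\ne i,j}|z_\ell|^p .
\end{equation}
We have $t\z\in B_{ij}$ if and only if $f_{ij}(t)<f_{ij}(0)$. Since $p>1$, the last
term has derivative $0$ at $t=0$, so
\[
f_{ij}'(0)=p\,(z_i-z_j).
\]

Suppose $\z$ is a common point. For each $ij\in F$, convexity gives
$f_{ij}'(0)\le f_{ij}(1)-f_{ij}(0)<0$, that is, $z_i<z_j$. Hence $F$ has no directed
cycle.

Suppose $F$ is acyclic, and let $z_i$ be the position of $i$ in a topological order
of $(V,F)$. Then $f_{ij}'(0)<0$ for each of the finitely many $ij\in F$, so $t\z$ is
a common point for all small $t>0$.
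\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
The instance~\eqref{eqn:instance} can be written down in polynomial time, and by
Lemma~\ref{lem:acyclic} its maximum score is $\mu(G)$.
\end{proof}

The number $t$ is not part of the instance, so we need no estimate of how small it
is. Finding an optimal attack point $\z$ is hard as well: the arcs with $z_i<z_j$ form
an acyclic set that includes every arc won by $\z$, so there are exactly $\mu(G)$ of
them.

Vartanian et al.\ also extend their theorem to larger budgets and to larger odd $k$.
Both extensions follow from Lemma~\ref{lem:acyclic}, and so does independence of the
tie convention. The proof is in the appendix.

\begin{theorem}
\label{thm:general}
Fix $p\in(1,\infty)$, an odd $k\ge1$, and a budget $b\ge1$. Then \atkknn\ is NP-hard.
This remains true under any rule for breaking ties in distance.
\end{theorem}

The variant in which targets have different desired labels contains these problems as
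special cases, so it is NP-hard too.

\section{Related Work}
\label{sec:relwork}

Finding a point in as many given balls as possible is known in operations research as
product positioning, and \citet{chj} proved it NP-hard for the Euclidean norm.
The analogous problem for half-spaces through the origin is the densest hemisphere
problem of \citet{jp}, a case of the maximum feasible subsystem problem studied by
\citet{ak}.

\citet{vra} adapt an argument of Amaldi and Kann to $\ell_p$ balls. They use one ball
per vertex and $d$ copies of a slightly shrunken ball per edge. Three lemmas supply an
obstruction for each edge, a Taylor estimate that fixes the shrinkage, and a count
showing that the edge balls outweigh the vertex balls. A last step realizes the balls
as influencing regions. In~\eqref{eqn:instance} all targets play the same role and the
origin sets every radius. The weights, the count, the error estimate, and the
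realization step therefore all disappear from the proof of
Theorem~\ref{thm:hardness}. Our appendix does borrow three devices from their paper:
translated copies for $b>1$, padding with equally many points of each label for $k>1$,
and shrunken radii, which we need only for other tie conventions.

Instances with one training point have been studied in social choice, where that point
is a status quo or a rival candidate. \citet{egg} prove hardness for $p=2$ by a
reduction from 3-SAT. \citet{ckp} prove it for $1<p<\infty$, under the strict
convention of Section~\ref{sec:setup}. They show that smooth open convex sets with a
common boundary point intersect exactly when their tangent half-spaces do, compute the
tangent hyperplanes of $\ell_p$ balls, settle $p=2$, and transfer the result to
other~$p$. The combinatorial work lies in the theorem they cite, that maximum feasible
subsystem is NP-hard for strict homogeneous inequalities with coefficients $\pm1$.
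The single training point and the linearization at it are thus not new, and the
derivative in Lemma~\ref{lem:acyclic} is a one-variable form of their tangency
argument. What our proof removes is the intermediate problem on linear systems,
together with the reduction needed to prove that problem hard.

It is also known that feedback arc set can be written as a system of constraints
$z_i-z_j\le-1$; see \citet{sankaran} and \citet{bgmm}. Our observation is that the
rows of this system, used unchanged as targets, already form a hard poisoning instance
for every $p\in(1,\infty)$. We are not aware of an earlier use of this instance for
the problem.

\section{Conclusions}
\label{sec:conc}

The one-point attack on 1NN contains the maximum acyclic subgraph problem, with one
coordinate per vertex, one target per arc, and the same optimum. Hence any hardness of
approximating $\mu(G)$ passes to the attacker's problem with the same ratio.

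We leave two questions. 1.~Lemma~\ref{lem:acyclic} needs $p>1$. Is there an equally
direct reduction for the $\ell_1$ norm, which lies outside the learner model of
Vartanian et al.? 2.~They ask whether the best one-point attack can be approximated
within a constant factor. With one training point a factor of $2$ is achievable
\citep{ckp}, so instances like~\eqref{eqn:instance} cannot rule this out. Can a
similarly simple reduction with many training points do so?

\section*{Appendix A: Additional Proofs}

\subsection*{Proof of Theorem~\ref{thm:general}}

We modify~\eqref{eqn:instance} so that the maximum score becomes $b\,\mu(G)$.
Assume $E\ne\varnothing$, so that $d\ge2$. Let $\rho=2^{1/p}<2$ be the common radius
of the balls $B_a$, $a\in E$.

\paragraph{General $k$.}
Let $k=2h+1$. For each arc $a$, add $h$ \emph{padding} points of each label at
$\frac32\x_a$. They are at distance $\rho/2$ from $\x_a$, and at distance more than
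$\rho$ from every other target $\x_{a'}$. Indeed, if $a$ and $a'$ have different heads
$j$ and $j'$, then $\frac32\x_a-\x_{a'}$ is at least $\frac32$ in coordinate $j$ and at
most $-1$ in coordinate $j'$. The case of different tails is the same with signs
reversed.

So $B_a$ contains exactly $h$ training points of each label, and the next neighbor of
$\x_a$ is the origin. If no inserted point lies in $B_a$, then $y^-$ gets $h+1$ votes.
If some inserted point does, then all $k$ nearest neighbors of $\x_a$ lie in $B_a$,
and $y^-$ gets at most $h$ votes. Thus an attack wins $\x_a$ exactly when it meets
$B_a$, just as for $k=1$.

\paragraph{General $b$.}
Take $b$ copies of this instance, translated by $8s\,\e_1$ for $s=0,\dots,b-1$.
The training points and balls of a copy lie within distance $2\rho<4$ of that copy's
origin. So the previous paragraph still applies to each target, and balls from
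different copies are disjoint. By Lemma~\ref{lem:acyclic}, each inserted point lies in
at most $\mu(G)$ balls. The score is therefore at most $b\,\mu(G)$, and one optimal
point in each copy attains this. This proves the theorem under the convention of
Section~\ref{sec:setup}.

\paragraph{Other tie rules.}
If ties favor the attacker, a duplicate of the origin wins every target of its copy.
To exclude this, replace the origin in each copy by the points $\delta\x_a$, $a\in E$,
all labeled $y^-$, where $0<\delta<\frac12$ is chosen below. Put
$r=(1-\delta)\rho>\rho/2$. By the triangle inequality each new point is at distance at
least $r$ from $\x_a$, and $\delta\x_a$ is at distance exactly $r$. Counting votes as
above shows that, under any tie rule, $\x_a$ is won if some inserted point is at
distance less than $r$ from it, and is not won if all are at distance more than $r$.
Since $r<\rho$, winning $\x_a$ still requires a point in $B_a$, and the score is still
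at most $b\,\mu(G)$.

To attain this bound, let $F$ be a largest acyclic set, and let
$\z\in\{1,\dots,d\}^d$ list the positions in a topological order of $(V,F)$.
For $ij\in F$ and $0<t\le 1/(2d)$, Taylor's theorem applied to the first two terms
of~\eqref{eqn:f} gives
\[
f_{ij}(t)\le 2-pt+C(dt)^2+d(dt)^p ,
\]
where $C$ depends only on $p$. Fix an integer $c\ge2$, also depending only on $p$, so
large that $Cd^{\,2-c}+d^{\,p+1-c(p-1)}<p/2$ for all $d\ge2$. Set $t=d^{-c}$ and
$\delta=t/4$, a rational number with $O(\log d)$ bits. Then
\[
\|t\z-\x_{ij}\|^p=f_{ij}(t)<2-\frac{pt}{2}=2(1-p\delta)\le2(1-\delta)^p=r^p ,
\]
where the last inequality is Bernoulli's. Inserting the translate of $t\z$ in each
copy therefore wins $b\,\mu(G)$ targets. \qed

\subsection*{Karp's reduction}

For completeness we recall why $\mu$ is hard to compute \citep{karp}. Given an
undirected graph $H$ with $n$ vertices and $m$ edges, let $G$ have two vertices $v,v'$
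and a \emph{vertex arc} $v\to v'$ for each vertex $v$ of $H$, and arcs $u'\to v$ and
$v'\to u$ for each edge $uv$. A cycle through $u'\to v$ must continue along $v\to v'$,
so some minimum feedback arc set consists of vertex arcs. The vertex arcs of a set $S$
meet all cycles exactly when $S$ is a vertex cover: each edge $uv$ gives the cycle
$u\to u'\to v\to v'\to u$, and every cycle contains the vertex arcs of both ends of
some edge. Writing $\tau(H)$ for the vertex cover number and $\alpha(H)=n-\tau(H)$ for
the independence number, we get $\mu(G)=n+2m-\tau(H)=2m+\alpha(H)$. Thus our proof,
like that of Vartanian et al., assumes only that maximum independent set is NP-hard.

\end{document}
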